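# Excluded Minors for the Directed Steiner Tree LP with Few Steiner Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed cut LP for the directed Steiner tree problem is integral when every vertex is a terminal. Abdi, Feldmann, Guenin, Könemann and Sanità showed that it is also integral on acyclic digraphs with at most two non-terminal (Steiner) vertices, and that one Steiner vertex can destroy integrality once directed cycles are allowed.

In how many ways can a few Steiner vertices destroy integrality? We prove that, for a digraph with $s$ Steiner vertices, every minimally non-ideal minor of the clutter of Steiner cuts is a delta, is an extended odd hole, or has $O(s^4)$ elements. For each fixed $s$, integrality is therefore characterized by these two families and finitely many further excluded minors. For $s=1$ it is enough to exclude the triangle, yet deciding integrality is co-NP-complete. For $s=2$ no finite list is enough.

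## 1 Introduction

Let $D=(V,A)$ be a loopless digraph with a set $R\subseteq V$ of *terminals* and a *root* $r\in R$. The vertices of $V-R$ are the *Steiner vertices*. A *Steiner tree* is a minimal arc set that contains a dipath from every terminal to $r$. A *Steiner cut* is a minimal set among the sets $\delta^+(U)$ of arcs leaving $U$, where $r\notin U$ and $U\cap R\ne\emptyset$. With $\mathcal C$ the family of Steiner cuts, the directed cut LP optimizes over
$$Q(\mathcal C)=\{x\ge 0 : x(C)\ge 1 \text{ for all } C\in\mathcal C\}.$$

This polyhedron is integral if there is no Steiner vertex [7, 9]. Abdi et al. [1] proved that it remains integral with up to two Steiner vertices provided $D$ is acyclic, and that acyclicity is needed even for one. We ask what the obstructions look like when the number of Steiner vertices is bounded and nothing else is assumed.

The obstructions are *clutters*, that is, families of pairwise incomparable sets. A clutter $\mathcal C$ is *ideal* if $Q(\mathcal C)$ is integral. It is *minimally non-ideal (mni)* if it is not ideal but all its proper minors are. For Steiner cuts, taking a minor means deleting some arcs and making others free of charge (see §3).

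For $m\geq3$, the *delta* $\Delta_m$ has members $\{0,1\},\dots,\{0,m-1\}$ and $\{1,\dots,m-1\}$. An *odd hole* consists of the edges of an odd cycle of length at least five. An *extended odd hole* [2] is a clutter whose smallest members form an odd hole on the whole ground set. All these clutters are non-ideal.

**Theorem 1.** *Let $D$ have $s$ Steiner vertices, and let $\mathcal C'$ be an mni minor of its clutter of Steiner cuts. If $\mathcal C'$ is neither a delta nor an extended odd hole, then*

*(i) $\mathcal C'$ has a member of size at most $3s$, and*

*(ii) $\mathcal C'$ has at most $210s^4$ elements.*

Hence for each $s$ there is a finite list $\mathcal F_s$ with the following property. A digraph with at most $s$ Steiner vertices has an integral polyhedron exactly when its Steiner cuts have no minor that is a delta, an extended odd hole, or in $\mathcal F_s$.

For a single Steiner vertex $u$ we can say more. Call a partition $(Y_0,Y_1,Y_2,Y_3)$ of $R$ with $r\in Y_3$ *obstructing* if $u$ has an out-neighbour $w\in Y_0$ such that, for $k=1,2$:

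- (O1) $D[Y_k]$ is strongly connected and contains an in-neighbour of $u$;
- (O2) $D[Y_0\cup Y_k]$ has a dipath from $w$ to $Y_k$;
- (O3) $D[Y_k\cup Y_3]$ has a dipath from $Y_k$ to $r$.

**Theorem 2.** *If $V-R=\{u\}$, the following are equivalent:*

*(a) $Q(\mathcal C)$ is not integral;*

*(b) $\mathcal C$ has a $\Delta_3$ minor;*

*(c) every terminal has a dipath to $r$ in $D-u$, and there is an obstructing partition.*

*Deciding whether $Q(\mathcal C)$ is integral is co-NP-complete for such digraphs.*

All deltas and all odd holes occur as minors with one Steiner vertex. (This is consistent with Theorem 2, because a minor need not be the clutter of Steiner cuts of a digraph.)

- For $\Delta_m$, take the arcs $uw$ and $v_ir$ and the free arcs $wv_i$ and $v_iu$, for $1\le i<m$. The Steiner vertex is $u$.
- For the odd hole of length $m$, put $v_m=r$. Take the arcs $yr$ and $v_iv_{i+2}$ and the free arcs $yv_0$, $v_{m-1}y$ and $v_{i+1}v_i$, for $0\le i\le m-2$. The Steiner vertex is $v_0$.

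The blockers of odd holes, the third classical family of mni clutters, behave differently. The one on $m$ elements has smallest members of size $(m+1)/2$, so by Theorem 1 it needs at least $(m+1)/6$ Steiner vertices. Since $m$ Steiner vertices suffice [1, Proposition 12], part (i) is tight up to a constant factor.

### 1.1 Related work and outline

The closest work is [1], which brought Lehman's theorem [11] to this problem. We take from it the notion of a marked digraph and an uncrossing lemma. That paper gives sufficient conditions for integrality, including a short proof for series-parallel digraphs (see [10]). It also shows that every clutter is a minor of a clutter of Steiner cuts, so some restriction on $D$ is needed for a result like Theorem 1. Recognizing ideal clutters in general is co-NP-complete [6].

Cornuéjols and Novick [5] conjectured that in every large mni clutter other than a delta, the smallest members are those of an odd hole or of its blocker. Wang [12] disproved this. Theorem 1 shows that the conjecture holds, with odd holes alone, for each fixed number of Steiner vertices. The set $N$ in our Lemma 10 is modelled on the minors of circulant matrices in [5]. Conforti and Kaibel [4] prove a finiteness theorem for a different polyhedron, the undirected Steiner cut dominant with a bounded number of terminals.

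Section 2 collects what we need from Lehman's theorem. Section 3 reduces Theorems 1 and 2 to a statement about marked digraphs, which is proved in §4. In §5 we show that no finite list of excluded minors suffices for two Steiner vertices.

## 2 Consequences of Lehman's theorem

The *blocker* $b(\mathcal C)$ consists of the minimal sets that meet all members of $\mathcal C$, and $b(b(\mathcal C))=\mathcal C$. The *contraction* $\mathcal C/N$ consists of the minimal sets of the form $C-N$ with $C\in\mathcal C$. The *deletion* $\mathcal C\setminus N$ consists of the members disjoint from $N$. Both operations remove $N$ from the ground set. They generate the *minors* of $\mathcal C$, and they preserve idealness.

We write $[m]=\{1,\dots,m\}$, and $\chi_S$ for the incidence vector of $S$. Given sets $C_1,\dots,C_m$ and an element $a$, put $I(a)=\{i:a\in C_i\}$.

**Theorem 3** (Lehman [11], Bridges and Ryser [3]; see [1, §2]). *Let $\mathcal C$ be an mni clutter on $m$ elements that is not a delta. Let $c$ and $t$ be the least sizes of members of $\mathcal C$ and $b(\mathcal C)$. Then $c,t\ge2$ and $d:=ct-m\ge1$. The clutter $\mathcal C$ has exactly $m$ members $C_1,\dots,C_m$ of size $c$, and $b(\mathcal C)$ has exactly $m$ members $T_1,\dots,T_m$ of size $t$. Both incidence matrices are non-singular, and each element lies in $c$ of the $C_i$ and $t$ of the $T_i$. With suitable indexing,*
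$$|C_i\cap T_i|=d+1,\qquad |C_i\cap T_j|=1\quad(i\ne j), \tag{1}$$
$$\sum_{i\in I(a)}\chi_{T_i}=\mathbf 1+d\chi_{\{a\}}\quad\text{for every element } a. \tag{2}$$

For a delta, which is its own blocker, we let $C_1,\dots,C_m$ be all the members. In either case, no set $I(a)$ contains another.

**Proposition 4.** *In the setting of Theorem 3 the following hold.*

*(F1) If $c=2$, then $\mathcal C$ is an extended odd hole, and any two elements lie in a common $T_j$.*

*(F2) If $I(a)-I(b)=\{i\}$ and $I(b)-I(a)=\{j\}$, then $d=1$, $T_i-T_j=\{a\}$ and $T_j-T_i=\{b\}$.*

*(F3) If $a,a',b$ are distinct and $I(a)\triangle I(a')\subseteq I(b)$, then $\{a,b\}\in b(\mathcal C)$.*

*Proof.* (F1) By (1), $d=1$, so $t=(m+1)/2$. The $C_i$ are the edges of a 2-regular graph, whose cycles are odd by non-singularity. This graph has a vertex cover of size $(m+1)/2$, so it is a single cycle. We have $m\geq 5$ since $\mathcal C\neq\Delta_3$. Finally, each element lies in more than half of the $T_j$.

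(F2) Subtract equation (2) for $b$ from equation (2) for $a$.

(F3) Take $j\in I(a)-I(a')$ and $e\in T_j-\{b\}$. By (2) for $b$, the only $i\in I(b)$ with $e\in T_i$ is $j$. So the difference of the left sides of (2) for $a$ and $a'$ has entry $1$ at $e$, which forces $e=a$. As $t\ge2$, we get $T_j=\{a,b\}$. □

## 3 The theorems restated for marked digraphs

Following [1], a *marked digraph* $(D,\Gamma)$ has a set $\Gamma\subseteq A$ of *active* arcs. The other arcs are *inactive*; these are the free arcs of §1. For $F\subseteq\Gamma$, an *$F$-dipath* is a dipath whose active arcs all lie in $F$.

The Steiner cuts of $(D,\Gamma)$ are those of $D$ that are contained in $\Gamma$. Its Steiner trees are the minimal sets $T\subseteq\Gamma$ such that every terminal has a $T$-dipath to $r$. No two arcs of a Steiner tree share a tail. These two clutters are blockers of each other. Contracting an element of the cut clutter deletes the arc, and deleting an element makes the arc inactive [1, Proposition 5].

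**Theorem 5.** *Let $(D,\Gamma)$ have $s$ Steiner vertices and an mni clutter $\mathcal C$ of Steiner cuts. Let $c$ be the least size of a member of $\mathcal C$.*

*(i′) If $\mathcal C$ is not a delta, then $c\le3s$.*

*(ii′) If $c\ge3$, then $|\Gamma|\le210s^4$.*

*(iii′) If $s=1$, then $D$ satisfies condition (c) of Theorem 2.*

We first derive the two main theorems from it.

*Proof of Theorem 1.* The minor $\mathcal C'$ is the cut clutter of a marked spanning subdigraph of $D$. By (F1) it has $c\ge3$. Apply (i′) and (ii′). □

*Proof of Theorem 2.* Clearly (b) implies (a). Applying (iii′) to an mni minor shows that (a) implies (c), since (c) is preserved when arcs are added.

Assume (c). Keep the arc $a=uw$. For $k=1,2$ keep $D[Y_k]$, one arc from $Y_k$ to $u$, and dipaths $P_k$ and $P'_k$ as in (O2) and (O3), each with just one vertex in $Y_k$. Let $b_k$ be the first arc of $P'_k$. For each terminal not yet used, keep the first arc of a shortest dipath in $D-u$ to the used terminals. Delete all other arcs, and leave only $a,b_1,b_2$ active.

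Any two of these three arcs connect all terminals to $r$. No single one does, because $\delta^+(Y_k\cup\{u\})=\{a,b_k\}$ and
$$\delta^+\big(Y_1\cup Y_2\cup V(P_1)\cup V(P_2)\cup\{u\}\big)=\{b_1,b_2\}.$$
So the minor is $\Delta_3$, which gives (b).

Condition (c) puts the decision problem in co-NP. For hardness, let $H$ be a digraph with distinct vertices $g_1,h_1,g_2,h_2$. It is NP-complete to decide whether $H$ has vertex-disjoint dipaths from $g_1$ to $h_1$ and from $g_2$ to $h_2$ [8]. We may assume that every vertex of $H$ has a dipath to $\{h_1,h_2\}$. Form $D$ by adding vertices $u,w,y_1,y_2,r$ and arcs
$$uw,\quad y_1u,\quad y_2u,\qquad wg_1,\quad h_1y_1,\quad y_1r,\qquad wy_2,\quad y_2g_2,\quad h_2r,$$
with $u$ the only Steiner vertex.

Every terminal reaches $r$ in $D-u$. Neither $y_1$ nor $y_2$ lies on a directed cycle of $D-u$, so an obstructing partition has $Y_1=\{y_1\}$ and $Y_2=\{y_2\}$, up to symmetry. Conditions (O2) and (O3) then say exactly that $Y_0$ contains a $g_1h_1$-dipath of $H$ and $Y_3$ contains a $g_2h_2$-dipath of $H$. Thus $Q(\mathcal C)$ is non-integral if and only if the disjoint dipaths exist. □

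## 4 Proof of the restated theorem

Throughout this section $(D,\Gamma)$ is as in Theorem 5, $m=|\Gamma|$, and we use the notation of §2. For $j\in[m]$, fix a minimal set $U_j\subseteq V-\{r\}$ that contains a terminal and has $\delta^+(U_j)=C_j$.

**Lemma 6** ([1, Lemma 7 and Remark 9]).

*(a) If $U_i\cap U_j$ contains a terminal, then $U_i\subseteq U_j$ or $U_j\subseteq U_i$.*

*(b) In $D[U_j]$, every terminal has a dipath to every vertex.*

We call the indices in $[m]$ *nodes*, and say that $j$ is *above* $i$ if $U_i\subsetneq U_j$. By Lemma 6(a), the nodes above a given node form a chain. The lowest of them, if there is one, is its *parent*. This makes $[m]$ a forest, whose childless nodes are the *leaves*. The *branch* of a node consists of it and all nodes above it, and the *depth* of the node is the size of its branch.

For $v\in V$ let $X(v)=\{j:v\in U_j\}$. This set is closed upwards. If $v$ is a terminal, it is a branch or is empty. Every arc $uv$ satisfies
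$$I(uv)=X(u)-X(v),$$
and this set is empty if $uv$ is inactive.

Call an active arc a *terminal arc* or a *Steiner arc* according to its tail. For a terminal arc $a=uv$, the set $I(a)$ is a bottom segment of the branch $X(u)$. We say that $a$ *starts* at the lowest node of $X(u)$. At most one terminal arc starts at each node, since the sets $I(a)$ are not nested. In particular, for a leaf $\ell$ the cut $C_\ell$ contains at most one terminal arc, and hence at least one Steiner arc.

**Remark 7.** *If $T$ is a Steiner tree and $T\cap C_j=\{a\}$, then there is a $T$-dipath from the head of $a$ to $r$ that avoids $U_j$.*

*Proof.* By minimality of $T$, some $T$-dipath to $r$ uses $a$. Its part after $a$ cannot visit $U_j$, as it would have no arc by which to leave. □

Let $Z$ be the set of active arcs $uv$ with $X(v)=\emptyset$. The last active arc of any dipath to $r$ belongs to $Z$. So $Z$ meets every Steiner tree, and therefore $|Z|\ge c$. An arc $uv\in Z$ has $I(uv)=X(u)$, so it is the only active arc with tail $u$.

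### 4.1 Part (i′)

In §4.1 and §4.2, $\mathcal C$ is not a delta.

**Lemma 8.** *Each Steiner vertex is the tail of at most two active arcs whose heads are terminals. Hence there are at most $s(s+1)$ Steiner arcs.*

*Proof.* Suppose $a_k=uv_k$, for $k\in[3]$, are three such arcs. Each set $B_k=X(u)\cap X(v_k)$ is a branch or is empty. Number the arcs so that $|B_1\cap B_2|$ is largest among the three pairwise intersections. The upward closed subsets of a branch are nested, so $B_3\cap B_1$ and $B_3\cap B_2$ lie in $B_1\cap B_2$. Therefore
$$I(a_1)\triangle I(a_2)=B_1\triangle B_2\subseteq X(u)-B_3=I(a_3).$$
By (F3), $\{a_1,a_3\}$ is a Steiner tree, although its arcs share a tail. This is a contradiction.

The count follows because parallel active arcs would have equal sets $I(a)$. □

*Proof of Theorem 5, part (i′).* If there is no terminal arc, then the arcs of $Z$ have distinct Steiner tails, and $c\le s$.

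Otherwise choose a terminal arc $e$ that starts at a node of greatest possible depth. List $I(e)$ from the bottom as $j_1,\dots,j_c$. For $k\in[c-1]$ choose $a_k\in C_{j_k}-C_{j_{k+1}}$. If $a_k$ were a terminal arc, then $j_k$ would be the top node of $I(a_k)$, and $a_k$ would start deeper than $e$. So each $a_k$ is a Steiner arc.

The head of $a_k$ lies in $U_{j_{k+1}}-U_{j_k}$. These heads are therefore distinct, and they differ from the tail of $a_1$. Hence at most $s-1$ of them are Steiner vertices. By Lemma 8, at most $2s$ are terminals. Thus $c-1\le3s-1$. □

### 4.2 Part (ii′)

Call a node $j$ *plain* if a terminal arc starts at $j$, it has exactly one child $i$, and $U_j-U_i\subseteq R$. We show that few nodes are not plain, and then that plain nodes cannot form a long path.

**Lemma 9.** *At most $10s^2$ nodes are not plain.*

*Proof.* For each Steiner vertex that has a dipath to $r$, select the first arc of a shortest such dipath. Let $B$ be the union of the sets $X(v)$ over the terminals $v$ that are heads of selected arcs. Then $B$ is a union of at most $s$ branches.

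Every leaf, and hence every node, lies in $X(u)$ for the tail $u$ of some Steiner arc. This arc belongs to a Steiner tree, so $u$ has a dipath to $r$. Follow the selected arcs from $u$ to a terminal, using $X(x)\subseteq I(xy)\cup X(y)$ at each step. This shows that every node outside $B$ lies in $I(a)$ for a selected arc $a$.

Each node that is not plain is of one of the following kinds.

- It lies outside $B$. There are at most $sc$ such nodes.
- No terminal arc starts at it. There are as many nodes as active arcs, so Lemma 8 allows at most $s(s+1)$ such nodes.
- It has two or more children. There are fewer such nodes than leaves, and at most $s+sc$ leaves.
- It lies in $B$ and is a minimal node of $X(u)$ for a Steiner vertex $u$. A branch contains at most one such node for each $u$, so there are at most $s^2$.

The total is at most $2sc+2s^2+2s$, which is at most $10s^2$ by (i′). □

**Lemma 10.** *Let $c\ge3$ and $p=2c^2+c$. There is no sequence of $p$ plain nodes in which each node after the first is the parent of its predecessor.*

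*Proof.* Suppose there is, and relabel so that it is $1,\dots,p$. We shall find a non-ideal proper minor of $\mathcal C$.

Let $U_0$ be the set belonging to the child of node $1$. Let $e_i$ be the terminal arc starting at $i$, and let $v_i$ be its tail. Since $i$ is plain, $e_i$ is the only active arc with tail in $U_i-U_{i-1}$. As each $C_i$ has size $c$,
$$C_i=\{e_{i-c+1},\dots,e_i\}\qquad(c\le i\le p). \tag{3}$$
Applying (F2) to $e_i$ and $e_{i+1}$ gives $d=1$ and
$$T_i-T_{i+c}=\{e_i\},\qquad T_{i+c}-T_i=\{e_{i+1}\}\qquad(1\le i\le p-c). \tag{4}$$
Equations (1) and (3) give the following periodicity.

(∗) If $c\le g\le h\le p$ and $j\notin\{g,\dots,h\}$, then the indices $i\in\{g-c+1,\dots,h\}$ with $e_i\in T_j$ are exactly those in one residue class modulo $c$.

Put $N_0=T_c-\{e_c\}$. By (2) for $e_c$, the sets $N_0,T_{c+1},\dots,T_{2c-1}$ partition $\Gamma$. We call $T_{c+1},\dots,T_{2c-1}$ the *reference trees*. By (4), (∗) and $|T_c\cap C_c|=2$, the arcs $e_i$ that lie in $N_0$ are
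$$e_1,\ e_{2c},\ e_{3c},\ \dots,\ e_p.$$
Obtain $N$ from $N_0$ by replacing these $2c+1$ arcs with the $2c$ arcs
$$e_{1+k(c+1)}\qquad(0\le k\le2c-1).$$
The new list also begins with $e_1$ and ends with $e_p$. We have
$$|N|=t-2,\qquad N\triangle N_0\subseteq\{e_{c+1},\dots,e_{p-c}\}. \tag{5}$$

**Claim 1.** *$N$ meets every $T_j$.*

*Proof.* The indices $1+k(c+1)$ represent every residue modulo $c$ within $\{1,\dots,c^2\}$, and again within $\{c^2+1,\dots,p\}$. For each $j$, (∗) applies with $(g,h)=(c,c^2)$ or with $(g,h)=(c^2+c,p)$. ◇

**Claim 2.** *For $2\le i\le p-c$, there are dipaths of inactive arcs from the head of $e_i$ to $v_{i+c}$ and to $v_{i+c-1}$.*

*Proof.* The head lies in $U_{i+c}$, because $v_i\in U_{i+c}$ and $e_i\notin C_{i+c}$. So any dipath from the head to $r$ has a first active arc, and the tail of that arc is in $U_{i+c}$.

By (1) and (4), $T_i\cap C_{i+c-1}=\{e_i\}$. Remark 7 gives a dipath from the head to $r$ that avoids $U_{i+c-1}$. Its first active arc must be $e_{i+c}$.

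Now let $T=T_{i+c-1}$. By (1) and (4), $T\cap C_{i+c-2}=\{e_i\}$. Since $|T\cap C_{i+c-1}|=2$, we have $e_{i+c-1}\in T$. Since $|T\cap C_{i+c}|=1$, we then have $e_{i+c}\notin T$. Remark 7 gives a $T$-dipath from the head to $r$ that avoids $U_{i+c-2}$. Its first active arc must be $e_{i+c-1}$. ◇

**Claim 3.** *There are pairwise disjoint sets $F_1,\dots,F_{c-1}\subseteq\Gamma-N$ such that $v_i$ has an $F_k$-dipath to $r$ whenever $c<i\le p-c$ and $k\in[c-1]$.*

*Proof.* List $\{e_1,\dots,e_p\}-N$ in order as $f_1,f_2,\dots$. The first $c-1$ of these arcs form $C_c-N_0$, and the last $c-1$ form $C_p-N_0$. For $k\in[c-1]$, let $P_k$ be the sequence $f_k,f_{k+(c-1)},f_{k+2(c-1)},\dots$.

Among $e_1,\dots,e_p$, successive arcs of $N$ are separated by $c$ other arcs. So at most one arc of $N$ lies between consecutive terms of $P_k$, and the term after $e_i$ is $e_{i+c-1}$ or $e_{i+c}$. By Claim 2, inactive arcs join the terms of $P_k$ into a directed walk.

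For a Steiner tree $T$, let $T^-$ be its set of arcs with tail in $U_c$, and $T^+$ its set of arcs with tail outside $U_p$. Let $T$ and $T'$ be the reference trees containing the first and the last arc of $P_k$, respectively. Define
$$F_k=T^-\cup P_k\cup(T')^+.$$
Each reference tree has exactly one arc in $C_c$ and exactly one in $C_p$. So distinct values of $k$ give distinct trees $T$ and distinct trees $T'$, and the sets $F_k$ are pairwise disjoint. They avoid $N$ by (5). By Remark 7 for $T'$ and $C_p$, the tail of the first arc of $P_k$ has an $F_k$-dipath to $r$.

We now treat the vertices $v_i$ with $c<i\le p-c$, by induction on $i$. Write $T=T_h$, where $c<h<2c$. There is a Steiner tree $S$ with $S^-=T^-$ and $e_i\notin S$:

- If $i\not\equiv h\pmod c$, then $S=T_h$ works, by $e_h\in T_h$ and (∗) on the range $h+1,\dots,p$.
- If $i\equiv h\pmod c$, then $S=T_{i+c}$ works, by (4) applied at $h,h+c,\dots,i$.

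Since $v_i$ is a terminal, it has an $S$-dipath to $r$. The first active arc of this dipath has its tail in $U_i$ and is not $e_i$, so the tail is in $U_{i-1}$. If the tail is outside $U_c$, it equals $v_{i'}$ for some $c<i'<i$, and induction applies. Otherwise, follow the dipath until it next leaves $U_c$. Its active arcs up to that point lie in $S^-=T^-$, and it leaves by the first arc of $P_k$. In both cases $v_i$ has an $F_k$-dipath to $r$. ◇

Now let $C=\delta^+(U)$ be any Steiner cut. If $C$ contains some $e_i$ with $c<i\le p-c$, then $v_i\in U$, so $C$ meets every $F_k$. Otherwise $C-N=C-N_0$ by (5), and this set meets every reference tree. Either way, $|C-N|\ge c-1$.

Hence the constant vector $1/(c-1)$ on $\Gamma-N$ belongs to $Q(\mathcal C/N)$. Since $m=ct-1$ and $c\geq3$, its coordinates sum to
$$\frac{ct-1-(t-2)}{c-1}=t+\frac1{c-1}<t+1.$$
The proper minor $\mathcal C/N$ is ideal, so some Steiner tree of size at most $t$ avoids $N$. This tree is one of the $T_j$, contrary to Claim 1. □

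*Proof of Theorem 5, part (ii′).* From any node, pass repeatedly to the only child until a node that is not plain is reached. By Lemma 10 this takes between $0$ and $p-1$ steps. The final node and the number of steps determine the initial node. By Lemma 9 and (i′),
$$m\le10s^2(2c^2+c)\le210s^4. \qquad\square$$

### 4.3 Part (iii′)

Let $u$ be the only Steiner vertex.

**Lemma 11.** *$\mathcal C$ is a delta or an extended odd hole.*

*Proof.* Otherwise $c\ge3$, by (F1). The cut of a leaf has at least $c-1$ Steiner arcs, so Lemma 8 shows that $c=3$ and that there are exactly two Steiner arcs. They share a tail, so neither is in $Z$. Thus $Z$ contains three terminal arcs $z$, and each $I(z)$ is a branch with three nodes.

No terminal arc starts at a node of depth one or two, so there are at most two such nodes. All three branches therefore contain the same two nodes of depths one and two. These nodes have the same cut, a contradiction. □

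*Proof of Theorem 5, part (iii′).* In both cases of Lemma 11, any two active arcs lie in a common Steiner tree. So there is exactly one Steiner arc, say $e_0=uw$. The set $I(e_0)$ contains every leaf. Hence $X(u)=[m]$, and $[m]-I(e_0)$ is the branch $X(w)$. We first determine the forest.

*Deltas.* The arc $e_0$ is the element $0$ of $\Delta_m$. For $m=3$ this may be assumed by symmetry. If $m\ge4$ and $e_0$ were, say, the element $1$, then $X(w)$ would contain the nodes of $\{0,2\}$ and $\{0,3\}$ but not the node of $\{1,\dots,m-1\}$. The terminal arcs $2$ and $3$ would then give that node two parents.

So we may write $C_i=\{e_0,e_i\}$ for $i<m$ and $C_m=\{e_1,\dots,e_{m-1}\}$. Then $X(w)=\{m\}$, and all other nodes are children of $m$. Put $Y_1=U_1-\{u\}$ and $Y_2=U_2-\{u\}$.

*Extended odd holes.* Label the arcs and nodes so that $I(e_0)=\{1,m\}$ and $I(e_i)=\{i,i+1\}$ for $1\le i<m$. The latter are child–parent pairs, and a forest on $m$ nodes has no further ones. Since $\{2,\dots,m-1\}$ is a branch, we may assume by symmetry that $i$ is a child of $i+1$ for $i\le m-2$, and that $m$ is a child of $m-1$. Put $Y_1=U_1-\{u\}$ and $Y_2=U_m-\{u\}$.

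In both cases $Y_1$ and $Y_2$ come from distinct leaves, so they are disjoint by Lemma 6(a). An inactive arc $uv$ would force $X(v)=[m]$, which is not a branch. So $e_0$ is the only arc leaving $u$, and Lemma 6(b) gives (O1). Some Steiner tree avoids $e_0$, so every terminal has a dipath to $r$ in $D-u$. It remains to choose $Y_0$ and $Y_3$.

For a delta, take $Y_0=U_m-(U_1\cup U_2)$ and $Y_3=V-U_m$. By Lemma 6(b), $D[U_m]$ has a dipath from $w$ to $Y_k$. It avoids $U_{3-k}$, since the arcs leaving that set either return to $w$ or leave $U_m$. This gives (O2). Remark 7, applied to the Steiner tree $\{e_0,e_k\}$ and the cut $C_m$, gives (O3).

For an extended odd hole, put $L_i=U_i-U_{i-1}$ for $2\le i\le m-1$, and $L_m=V-U_{m-1}$. Then $Y_2\subseteq L_{m-1}$ by Lemma 6(a), and the head of $e_i$ lies in $L_{i+2}$ for $0\le i\le m-2$. Take
$$Y_0=(L_2\cup L_4\cup\dots\cup L_{m-1})-Y_2,\qquad Y_3=L_3\cup L_5\cup\dots\cup L_m.$$

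By the max-flow min-cut theorem, a terminal of $Y_1$ has two dipaths to $r$ with no common active arc. Each uses exactly one arc of $C_i=\{e_{i-1},e_i\}$ for $1\le i<m$, so neither re-enters such a set $U_i$. One dipath uses $e_0,e_2,\dots,e_{m-1}$ and the other uses $e_1,e_3,\dots,e_{m-2}$. Each stays in $L_{i+2}$ between $e_i$ and $e_{i+2}$, and in $L_m$ after its last active arc.

The tails of $e_1$ and $e_{m-1}$ lie in $Y_1$ and $Y_2$, respectively. So the first dipath gives (O2) and (O3) for $k=2$, and the second gives (O3) for $k=1$. Finally, Lemma 6(b) for $U_2$ gives (O2) for $k=1$. □

## 5 Concluding remarks

Theorem 2 might suggest that the infinite families can be dropped from the characterization for every $s$. This already fails for $s=2$.

**Proposition 12.** *For every even $n\ge2$ there is a digraph with two Steiner vertices whose clutter of Steiner cuts is non-ideal, but has no non-ideal minor with fewer than $\lfloor(n-1)/4\rfloor$ elements.*

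*Proof.* Take Steiner vertices $v_0,u$ and terminals $v_1,\dots,v_n,y,r$. The arcs are the *forward arcs* $v_iv_{i+2}$ for $0\le i\le n-2$, the *back arcs* $v_{i+1}v_i$ for $0\le i<n$, and
$$v_{n-1}r,\quad ur,\quad v_nu,\quad yv_0,\quad yu.$$
If only the forward arcs, $v_{n-1}r$ and $ur$ are active, the Steiner cuts are the edges of a cycle of length $n+1$. So the clutter is non-ideal.

Suppose a marked subdigraph represents an mni minor with fewer than $\lfloor(n-1)/4\rfloor$ elements. Then some set $\{v_k,\dots,v_{k+3}\}$ with $1\le k\le n-4$ spans no active arc.

We may assume that a back arc $v_{i+1}v_i$ with $i\le n-2$ is missing. Indeed, suppose the three back arcs inside this set are present. One of its two forward arcs is present too, since $v_1$ must reach $r$. So inactive arcs form a directed triangle on some $v_j,v_{j+1},v_{j+2}$ with $j\ge1$. A dipath to $r$ that uses $v_jv_{j-1}$ must return to this triangle, so that arc can be deleted without changing the Steiner trees.

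Now redirect to $r$ the arcs leaving $\{v_0,\dots,v_i\}$. Their heads are terminals that cannot reach this set, so the Steiner trees are again unchanged. The resulting digraph $D'$ is the union of digraphs $D_1$ and $D_2$ that share only $y$ and $r$ and have one Steiner vertex each. We show that the polyhedron of $D'$ is integral, which is a contradiction.

In $D_h+yr$, for $h=1,2$, the Steiner vertex has at most one in-neighbour besides $y$, and no arc enters $y$. So there is no obstructing partition, and the polyhedron of $D_h+yr$ is integral by Theorem 2.

Let $x$ lie in the polyhedron of $D'$. It supports a unit flow from $y$ to $r$, of which an amount $\alpha_h$ passes through $D_h$. Restrict $x$ to $D_h$ and give $yr$ the value $1-\alpha_h$. This vector dominates a convex combination of Steiner trees of $D_h+yr$, in which the trees avoiding $yr$ have total weight at least $\alpha_h$. Since $\alpha_1+\alpha_2=1$, the two combinations can be coupled so that each pair includes a tree avoiding $yr$. The union of each pair, with $yr$ removed, contains a Steiner tree of $D'$. Thus $x$ dominates a convex combination of Steiner trees. □

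Minors outside the two families also first appear at $s=2$. Take Steiner vertices $u,u'$, inactive arcs $y_ku$, $w_ky_k$, $w_ku'$, and active arcs $uw_k$, $y_kr$, $u'r$, for $k=1,2$. The Steiner trees are the edges of a 5-cycle, so the Steiner cuts form the blocker of an odd hole.

We have not determined the lists $\mathcal F_s$ for $s\ge2$. Nor do we know the right order of growth in Theorem 1(ii), for which the blockers of odd holes give only a linear lower bound.
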